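# WHAT A TEACHER'S PAIRWISE RELIABILITY IS WORTH: EXACT LIMITS OF VERIFIER-GUIDED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation is increasingly combined with a verifier, because a teacher sometimes ranks an incorrect student trajectory above a correct one. We determine the best accuracy that any such combination can guarantee. Suppose that the teacher inverts at most a fraction $\rho$ of correct–incorrect pairs, and that one of $N$ candidate students is always correct. With unlimited access to the teacher during training, the minimax error is $1/(2(1-\rho))$ until about $\log N$ verifier calls have been made. It then falls to $2\rho$ and stays there until order $N$ calls have been made. The attainable accuracy is therefore $2\,\mathrm{AUC}-1$ over an exponentially wide range of budgets. We find both levels exactly when the best student is imperfect, and show that approaching the second within $\varepsilon$ takes $\varepsilon^{-1}\log N$ calls, up to a factor $\log(1/\varepsilon)$. More generally, for any teacher signal and any nondegenerate finite set of bounded moment constraints on correct–incorrect pairs, one training run attains the minimax Pass@$k$ for all $k$ at once. No coverage assumption is needed, and the student need not be able to represent the teacher.

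## 1 INTRODUCTION

On-policy distillation (OPD) trains a student on a teacher's assessment of the student's own trajectories (Agarwal et al., 2024). That assessment can disagree with a verifier. The authors of Hard Preference Calibration (HPC; Anonymous, 2027) observe that inverted correct–incorrect pairs persist throughout training, and ask how the teacher's pairwise reliability should govern the use of the verifier. They add a gated contrastive loss to OPD and prove that its stationary points improve on the teacher when the student can be any trajectory distribution.

This leaves the main question open. A student of limited capacity can neither copy the teacher nor adjust trajectories one at a time, and the best student in its class may produce trajectories that training has never sampled. How accurate a student can a teacher of given reliability lead us to, and what does the verifier add?

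A short calculation suggests the answer. Let the current student fail with probability $e$ on each prompt, and let the teacher invert a fraction $\rho$ of pairs. Compare two of the student's rollouts. By symmetry, with probability at least $e^2/2$ the second is a failure that outranks the first. If the first comes from a perfect student instead, this probability is at most $\rho e$. While $e>2\rho$, verified failures therefore let the teacher recognise a better student, even one that has never been verified. At $e=2\rho$, the failures may be exactly the lowest-scored rollouts, and the perfect student may look like every other student.

We prove that this threshold is the limit for all algorithms, and that the reason behind it is general. Our contributions are as follows.

- We determine the minimax error on three plateaus of the verifier budget, in closed form, and the cost of reaching the middle plateau up to one logarithm (Theorem 1).
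- We characterise minimax Pass@$k$ on that plateau for general notions of pairwise reliability, including notions that use all token-level probabilities (Theorem 2).
- We give a loss that attains the optimal Pass@1 with a number of optimisation calls independent of the size of the class (Proposition 1). Exactly minimising a distillation loss plus a loss on verified trajectories, the form that HPC takes, can need exponentially more verifier calls (Proposition 2).

## 2 RELATED WORK

**Distillation with imperfect teachers.** Several methods gate or reweight OPD with a verifier (Zheng et al., 2026; Akhondzadeh et al., 2026). Existing improvement guarantees treat unrestricted students (Anonymous, 2027), a single token (Lin et al., 2026), or a single update (Sabbaghi et al., 2026). Sriraman et al. (2026) recover an expert from a noisy version of it. Zhang et al. (2026) allow a student that cannot represent the teacher. They use no verifier, and their finite-sample guarantee needs an alignment condition and coverage by a base policy. Coverage also governs the guarantees of Huang et al. (2025) for imperfect reward models and of Rajaraman et al. (2026) for verifier-guided fine-tuning. We assume only a bound on misranking and obtain matching upper and lower values.

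**Learning from comparisons.** The closest result is that of Xu et al. (2017), who combine label and comparison queries for binary classification. They show that comparison noise of order $\varepsilon^2$ permits error $\varepsilon$, which is the quadratic relation used above. Their examples come from one fixed distribution, whereas each of our students generates its own and the supports may be disjoint. Our verifier-free bound adapts the von Neumann winner of Dudík et al. (2015). Hiding one good policy among many is a standard lower-bound device (Du et al., 2020). Theorem 2 follows a pattern familiar from Raghavendra (2008), in which every obstruction to one algorithm yields a hard instance for all algorithms.

## 3 METHOD

### 3.1 Preliminaries

**Setup.** Prompts are drawn from $\mathcal D$, and a verifier assigns $r(x,y)\in\{0,1\}$ to each trajectory. The class $\Pi$ contains $N\ge2$ possibly stochastic students, so $\log N$ measures model size. A mixture $\mu\in\Delta(\Pi)$ draws a fresh student for each rollout. Let $e_\pi(x)$ be the probability that $\pi$ fails on $x$, and write

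$$\mathrm{Err}_k(\pi)=\mathbb E_x\,e_\pi(x)^k=1-\text{Pass@}k(\pi),\qquad \mathrm{Err}=\mathrm{Err}_1 .$$

**Pairwise reliability.** Each rollout has a real score $S$, computed from the teacher and the student that produced it. Our upper bounds allow any such score. The lower bounds of Theorem 1 hold for the teacher's mean token log-probability, which HPC uses, and for the log-ratio used by OPD.

An instance is *$(\rho,\eta)$-reliable* if some $\pi^*\in\Pi$ has $\mathrm{Err}(\pi^*)\le\eta$ and, for all $\pi,\pi'\in\Pi$,

$$\mathbb E\Big[r(1-r')\big(\mathbf 1\{S<S'\}+\tfrac12\mathbf 1\{S=S'\}-\rho\big)\Big]\le0. \tag{1}$$

Here $(S,r)$ and $(S',r')$ come from independent rollouts of $\pi$ and $\pi'$ on a common random prompt. Equation (1) says that the teacher's within-prompt AUC is at least $1-\rho$. Its preferences between two correct trajectories are unrestricted. We assume $\rho>0$, $\eta\ge0$ and $2\rho+\eta<1$.

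**Learners.** A learner knows $\Pi$, $\rho$ and $\eta$. It chooses any finite $n$ and receives $n$ independent prompts, together with the entire teacher distribution on each. It makes at most $Q$ adaptive verifier calls, on any trajectories for those prompts. It then outputs a policy, which need not lie in $\Pi$ but cannot call the teacher or verifier at test time. The minimax error is

$$R_k(N,Q)=\sup_{|\Pi|=N}\ \inf_{\text{learners}}\ \sup_{(\rho,\eta)\text{-reliable instances}}\mathbb E\,\mathrm{Err}_k(\hat\pi).$$

Thus dense teacher supervision is free, and we count the bits obtained from the verifier.

### 3.2 Failure-Ranked Distillation

**Two error levels.** Define

$$\tau_0=\eta+\frac{1-\eta^2}{2(1-\rho)},\qquad \tau=\eta+\rho(1-\eta)+\sqrt{\rho^2(1-\eta)^2+2\rho\eta(1-\eta)} . \tag{2}$$

The second is the larger root of $(\tau-\eta)^2=2\rho\tau(1-\eta)$. When $\eta=0$, the two levels are $1/(2(1-\rho))$ and $2\rho$. Put

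$$w=\tau-\eta,\qquad b=w-\rho\tau,\qquad \sigma=w-\rho(1-\eta).$$

Appendix B.1 shows that $w\ge2\rho$ and $b,\sigma\ge\rho$.

**Rank among failures.** Fix a prompt and a current mixture $\mu$. Break ties in the score with independent uniform variables. The *rank* $U_\mu(y)$ of a rollout $y$ is the probability that a rollout of $\mu$ scores below it. Under $\mu$ itself, the rank is uniform on $[0,1]$. Let $f(u)$ be the failure probability of a rollout of $\mu$ given rank $u$, and put

$$F(u)=\int_u^1f(v)\,dv,\qquad e=F(0)=e_\mu(x).$$

Then $F(U_\mu(y))$ is the probability that a rollout of $\mu$ fails and outranks $y$.

**The objective.** We charge each rollout a capped version of this probability:

$$\ell(u)=\min\{F(u)-\rho e,\ b\},\qquad \mathcal L_\mu(\pi)=\mathbb E_x\,\mathbb E_{y\sim\pi}\,\ell(U_\mu(y)). \tag{3}$$

HPC uses the teacher to weight a loss on verified trajectories. Here the verifier reshapes the teacher's score, so the loss also evaluates trajectories that have never been verified.

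### 3.3 Best Responses and Complexity

For each prompt, let

$$s=\int_0^1\big|f(u)-\mathbf 1\{u<\tau\}\big|\,|u-\tau|\,du .$$

This measures how far the failures are from occupying exactly the ranks below $\tau$.

**Lemma 1 (An error certificate).** *On a $(\rho,\eta)$-reliable instance, every $\mu$ satisfies $\mathcal L_\mu(\pi^*)\le b\eta$. On every prompt of any instance,*

$$\int_0^1\ell(u)\,du\ \ge\ b\eta+\sigma(e-\tau)+\rho s. \tag{4}$$

**Remark.** It follows that

$$\mathrm{Err}(\mu)\le\tau+\rho^{-1}\big(\mathcal L_\mu(\mu)-\inf_{\pi\in\Pi}\mathcal L_\mu(\pi)\big).$$

A student that is a best response to its own loss has error at most $\tau$. This holds for any class, finite or not.

**Computational cost.** View a student as a function of a prompt and a random seed. A *distillation oracle* receives prompts $x_j$, finitely many seeds for each, and real functions $g_j$ of the score. It returns a student minimising the sum of $g_j(S)$ over the resulting rollouts. It never calls the verifier.

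**Proposition 1 (Oracle efficiency).** *Suppose that scores have $B$ bits. A single student with expected error at most $\tau+\varepsilon$ can be found with $O((B/(\rho\varepsilon))^4)$ oracle calls and $\mathrm{poly}(B,1/\rho,1/\varepsilon)\log N$ verifier calls.*

### 3.4 Theoretical Analysis

**Theorem 1 (The value of a verifier).** *Let $0<\varepsilon\le1/2$.*

*(a) For every $Q$,*

$$\tau_0-2^Q/N\ \le\ R_1(N,Q)\ \le\ \tau_0 .$$

*(b) For every $Q$,*

$$R_1(N,Q)\ \ge\ \tau-(Q+1)/N .$$

*If $Q\ge C\rho^{-6}\varepsilon^{-1}\log(1/\varepsilon)\log N$, with $C$ an absolute constant, then $R_1(N,Q)\le\tau+\varepsilon$. The learner outputs a single member of $\Pi$.*

*(c) There are $c,\varepsilon_0>0$, depending only on $\rho$ and $\eta$, such that $R_1(N,Q)\ge\tau+\varepsilon$ whenever $\varepsilon\le\varepsilon_0$, $N\ge\varepsilon^{-8}$ and $Q\le c\,\varepsilon^{-1}\log N$.*

*The lower bounds hold even for teachers whose own accuracy is arbitrarily close to one.*

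**Remark.** Testing every student gives error $\eta+\varepsilon$ with $O(N\varepsilon^{-2}\log N)$ calls. No learner can guarantee less than $\eta$, since a fraction $\eta$ of prompts may have no correct answer. As $N\to\infty$, there are therefore three plateaus.

| Verifier calls | $Q\ll\log N$ | $\log N\ll Q\ll N$ | $Q\gg N\log N$ |
|---|---|---|---|
| Minimax error | $\tau_0$ | $\tau$ | $\eta$ |

The last is exponentially expensive in model size. Both $\tau_0$ and $\tau$ tend to $1$ as $2\rho+\eta\to1$, so a verifier without an informative teacher guarantees nothing before order $N$ calls. The rate $1/\varepsilon$ in (b) is faster than the $1/\varepsilon^2$ needed to estimate an error probability. It is possible because, in the hardest cases, the teacher's ranks predict almost every verifier outcome.

The inversion rate is only one notion of reliability. One could also bound inversion margins, constrain several regions of the score separately, or use token-level statistics. The next theorem covers these choices.

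Let each rollout carry a teacher *signal* $z$ in a standard Borel space $\mathcal Z$. The learner sees the teacher through these signals. A *pairwise promise* consists of $\eta$ and measurable functions $\psi_1,\dots,\psi_J:\mathcal Z^2\to[-1,1]$. An instance satisfies it if there is a $\pi^*\in\Pi$ such that, for every $\pi'\in\Pi$,

$$\mathbb E[1-r]\le\eta,\qquad \mathbb E\big[r(1-r')\psi_j(z,z')\big]\le0\quad(1\le j\le J). \tag{5}$$

Here $(z,r)$ and $(z',r')$ are independent rollouts of $\pi^*$ and $\pi'$ on a common prompt. The promise is *$\gamma$-nondegenerate*, for $\gamma>0$, if some signals $z_+,z_-$ have $\psi_j(z_+,z_-)\le-\gamma$ for all $j$. This only asks that some correct–incorrect pair would count as well ranked.

A *decoy* is a random pair $(m^*,m)$ of distributions on $\mathcal Z\times\{0,1\}$ with two properties. They have the same $\mathcal Z$-marginal, and (5) holds when $(z,r)\sim m^*$ and $(z',r')\sim m$ are drawn independently given the pair. It describes a good student and another student that the teacher cannot tell apart. Define

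$$c_k=\sup_{\text{decoys}}\ \mathbb E\big[m(r'=0)^k\big].$$

**Theorem 2 (Decoys are the only obstruction).** *Fix a $\gamma$-nondegenerate pairwise promise.*

*(a) One learner, using $O((\gamma^2\varepsilon)^{-4}\log(NJ))$ verifier calls on its own rollouts, outputs a mixture with $\mathbb E\,\mathrm{Err}_k\le c_k+\varepsilon$ for every $k\ge1$.*

*(b) For each $N$ there is a class on which every learner with $Q$ calls has worst-case $\mathbb E\,\mathrm{Err}_k\ge c_k-(Q+k)/N$, even if it is tuned to $k$.*

**Remark.** The cost does not depend on the dimension of the signal, which may be the whole sequence of teacher logits. The proof of (a) shows that the training run itself is nearly a decoy.

**Corollary 1 (Minimax Pass@$k$).** *For the inversion rate, $\gamma=\rho$ and*

$$c_k=\sup\Big\{\mathbb E\,e^k:\ 0\le h\le e\le1,\ \ \mathbb Eh\le\eta,\ \ \mathbb E(e-h)^2\le2\rho\,\mathbb E[e(1-h)]\Big\}, \tag{6}$$

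*where the supremum is over random pairs $(e,h)$. For fixed $k$, $R_k(N,Q)\to c_k$ when $\log N\ll Q\ll N$. If $\eta=0$, then*

$$c_1=2\rho,\qquad c_2=4\rho^2,\qquad \lim_{k\to\infty}c_k=\Big(\frac{\rho}{1-\rho}\Big)^2 .$$

**Remark.** When $\eta=0$, a second attempt squares the minimax error. All further attempts together reduce it by less than a factor of four.

## 4 COMPARISON WITH ADDITIVE OBJECTIVES

Call a learner *additive* if it works as follows. In round $t$ it selects a minimiser of $A(\pi)+B_t(\pi)$ over $\Pi$, breaking ties in a fixed order. It verifies only rollouts of selected students and outputs a selected student. The real-valued loss $A$ is fixed before any verifier call. The real-valued loss $B_t$ may use all past observations, but depends on $\pi$ only through the probabilities that $\pi$ gives to verified trajectories.

Exact minimisation of the HPC objective has this form, with log-probabilities clipped to remain finite. The form allows any teacher gate and any mixing coefficient.

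**Proposition 2 (An exponential separation).** *For each $N$ there is a class on which every additive learner has worst-case expected error at least $\tau_0-(Q+1)/N$ over $(\rho,\eta)$-reliable instances.*

In the worst case, $o(N)$ verifier calls therefore give an additive learner no advantage over the best verifier-free method. Table 1 shows the size of the gap.

*Table 1: Best worst-case accuracy (%) for $\eta=0$ and $\log N\ll Q\ll N$, computed from the formulas above. The first accuracy column is also an upper limit for additive learners.*

| Teacher AUC | Pass@1, no verifier | Pass@1 | Pass@2 | Pass@$k$, $k\to\infty$ |
|---|---|---|---|---|
| 0.95 | 47.4 | 90.0 | 99.0 | 99.7 |
| 0.90 | 44.4 | 80.0 | 96.0 | 98.8 |
| 0.75 | 33.3 | 50.0 | 75.0 | 88.9 |

## 5 CONCLUSION

A teacher's pairwise reliability determines the accuracy that verifier-guided distillation can guarantee at subexponential cost. The optimum is reached by using verified failures to reshape the teacher's score.

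These are worst-case results, and structure in a particular class can allow better performance. Ma (2026), for example, reports gains from a teacher whose measured AUC was near or below chance. Reliability over a whole class is a strong assumption, although our upper bounds use it only between $\pi^*$ and the mixtures visited. The algorithms assume global optimisation of teacher-derived objectives, and we do not prove that gradient descent achieves it. We have not optimised the dependence on $\rho$, and we report no experiments.

## A METHOD SUPPLEMENT

Algorithm 1 attains Theorem 1(b). It starts from the loss that would be exact if the failures occupied the ranks below $\tau$:

$$\ell_0(u)=\min\{(\tau-u)_+-\rho\tau,\ b\},\qquad H_\mu(\pi)=\mathbb E_x\mathbb E_{y\sim\pi}\,\ell_0(U_\mu(y)).$$

Let $\hat H$ be the empirical version of $H$ on a separate batch of prompts. Computing it needs no verifier calls. The verifier estimates only the correction to this loss, as in doubly robust estimation (Dudík et al., 2011). Queries are concentrated near rank $\tau$ by the density

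$$q(u)=\frac12+\frac1{2\Lambda\max\{|u-\tau|,\varepsilon\}},\qquad \Lambda=\int_0^1\frac{du}{\max\{|u-\tau|,\varepsilon\}}\le2+2\ln\frac1\varepsilon .$$

**Algorithm 1: Failure-ranked distillation.** Let $\nu_1$ be uniform on $\Pi$ and let $\alpha=\rho/18$. For $t=1,\dots,T$:

1. Choose $\mu_t$ with $\mu_t(\pi)\propto\nu_t(\pi)\exp(-\alpha\hat H_{\mu_t}(\pi))$.
2. Take a fresh prompt $x_t$. Independently for $i=1,\dots,K$, draw $u_i\sim q$ and verify a rollout of $\mu_t$ conditioned on rank $u_i$. Set $\Delta_i=(1-r_i-\mathbf 1\{u_i<\tau\})/q(u_i)$.
3. Form
$$\zeta_t(u)=\frac1K\sum_i\Delta_i\big(\mathbf 1\{u_i>u\}-\rho\big),\qquad \hat\ell_t(u)=\min\{(\tau-u)_+-\rho\tau+\zeta_t(u),\ b\}.$$
4. Set $D_t(\pi)=\mathbb E_{y\sim\pi(\cdot|x_t)}(\hat\ell_t-\ell_0)(U_{\mu_t}(y))$ and $\nu_{t+1}\propto\mu_t\exp(-\alpha D_t)$.

Output a student drawn from $\mu_t$ for a uniformly random $t$.

Step 1 has a solution by Brouwer's theorem, since $\hat H_\mu$ is continuous in $\mu$. It is the clairvoyant update of Piliouras et al. (2022).

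## B THEORETICAL DETAILS

### B.1 Setting and standard tools

**Constants.** The number $w$ is the positive root of $P(v)=v^2-2\rho(1-\eta)(v+\eta)$. We have

$$P(2\rho)=-2\rho\eta(1-2\rho-\eta)\le0,\qquad P(1-\eta)=(1-\eta)(1-\eta-2\rho)>0 .$$

Hence $w\ge2\rho$ and $\tau<1$, which give $b,\sigma\ge\rho$. Also $b+\rho\le(1-\rho)\tau+\rho\le1$.

**Regret bounds.** We use two published results. Both hold for every loss sequence.

- For $T$ rounds of losses in $[-1,1]$ on $N$ options, exponential weights has regret at most $\sqrt{2T\ln N}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).
- For linear losses of norm at most $G$ on a compact convex set of diameter $D$, online conditional gradient has regret $O(DGT^{3/4})$ (Hazan & Kale, 2012; Hazan, 2016, Chapter 7). It makes one linear minimisation per round and plays convex combinations of its starting point and the minimisers found.

**Teacher-only averages.** The rank $U_\mu(y)$ is linear in $\mu$. For a bounded Lipschitz $\varphi$, Hoeffding's inequality on a net of $\Delta(\Pi)$ therefore shows that empirical averages of $\mathbb E_{y\sim\pi}\varphi(U_\mu(y))$ converge in mean, uniformly over $\mu$ and $\pi$. The rate depends only on $N$ and $\varphi$. A learner can thus estimate these quantities to any accuracy without verifier calls.

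### B.2 Proof of Lemma 1

Averaging (1) over $\pi'\sim\mu$ gives $\mathbb E[r\,(F(U_\mu(y))-\rho e)]\le0$ for $y\sim\pi^*$. Since

$$\ell\le r(F-\rho e)+(1-r)b, \tag{7}$$

we obtain $\mathcal L_\mu(\pi^*)\le b\eta$.

For (4), put $W=b+\rho e\in[\rho,1]$, so that $\ell=\min\{F,W\}-\rho e$. The substitution $v=F(u)$ gives

$$\int f\min\{F,W\}=\int_0^e\min\{v,W\}\,dv\ \ge\ We-W^2/2 .$$

Next, $\min\{F,W\}\ge\rho F$. The definition of $s$ gives $\int(u-\tau)f=s-\tau^2/2$, and hence

$$\int(1-f)F=\int uf(u)\,du-\frac{e^2}2=s-\frac{(e-\tau)^2}2 .$$

Adding the two contributions,

$$\int\ell\ \ge\ G(e)+\rho s-\frac\rho2(e-\tau)^2,\qquad G(e)=(b+\rho e)e-\frac{(b+\rho e)^2}2-\rho e .$$

The quadratic $G$ has leading coefficient $\rho-\rho^2/2\ge\rho/2$. Using $b+\rho\tau=w$, we find $G'(\tau)=\sigma$ and $G(\tau)-b\eta=w^2/2-\rho\tau(1-\eta)=0$. Expanding $G$ about $\tau$ proves (4). $\square$

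### B.3 Upper bounds in Theorem 1

**Part (a).** Let $V(\nu,\mu)=\mathbb E_x\mathbb E_{y\sim\nu}\max\{U_\mu(y),\eta\}$. This is linear in $\nu$ and continuous in $\mu$, and $V(\mu,\mu)=(1+\eta^2)/2$. Kakutani's theorem gives a $\mu$ with $V(\pi,\mu)\le(1+\eta^2)/2$ for all $\pi$.

Let $h=\mathrm{Err}(\pi^*)$, and draw $y\sim\pi^*$ and $y'\sim\mu$. The event that $y$ is correct and $y'$ is incorrect has probability at least $\mathrm{Err}(\mu)-h$. On at least a fraction $1-\rho$ of this event, $y$ outranks $y'$. Therefore

$$(1-\rho)(\mathrm{Err}(\mu)-h)\le\mathbb E[r\,U_\mu(y)]\le\frac{1+\eta^2}2-\eta h .$$

The resulting bound on $\mathrm{Err}(\mu)$ increases with $h$, because $\eta<1-\rho$. At $h=\eta$ it equals $\tau_0$. Using the empirical version of $V$ adds an error that vanishes as $n\to\infty$.

**Part (b).** Run Algorithm 1 with

$$\theta=\rho^2/6,\qquad K=\lceil72\Lambda/\theta^2\rceil,\qquad T=\lceil18\ln N/(\rho^2\varepsilon)\rceil .$$

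Take the separate batch large enough that $\mathbb E\sup|\hat H-H|\le\rho\varepsilon/2$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$.

*Variance.* Condition on the past and on $x_t$, and drop the index $t$. Put $g=f-\mathbf 1\{u<\tau\}$, $d=\int|g|$ and $s'=s+\varepsilon$. Since $|g|\le1$, we have $s\ge d^2/4$. Also $|\Delta_i|\le2$ and

$$\mathbb E\Delta_i^2=\int|g|/q\le2\Lambda s' .$$

Write $\zeta=\bar\zeta+\xi$, where $\bar\zeta=\mathbb E\zeta$. Then

$$(\tau-u)_+-\rho\tau+\bar\zeta(u)=F(u)-\rho e,\qquad \|\bar\zeta\|\le d\le2\sqrt{s'} .$$

Let $X(u)$ be the centred average of the variables $\Delta_i\mathbf 1\{u_i>u\}$. Symmetrise with random signs, sort the $u_i$, and apply Doob's $L^2$ inequality to the partial sums. Symmetrisation and Doob's inequality each cost a factor $4$, so $\mathbb E\|X\|^2\le16\,\mathbb E\Delta_1^2/K$. Since $\xi(u)=X(u)-\rho X(0)$ and $\rho\le1/2$,

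$$\mathbb E\|\xi\|^2\le72\Lambda s'/K\le\theta^2s',\qquad \mathbb E\|\zeta\|^2\le9s' . \tag{8}$$

*Bias from the cap.* Put $A=F-\rho e-b$. Then $\ell=b+\min\{A,0\}$ and $\hat\ell=b+\min\{A+\xi,0\}$. Checking the two signs of $A$ gives

$$\hat\ell\ \ge\ \ell+\xi\,\mathbf 1\{A<0\}-\|\xi\|\,\mathbf 1\{|A|\le\|\xi\|\}.$$

Now $A(u)=(\tau-u)_+-w+\bar\zeta(u)$, and $|(\tau-u)_+-w|\ge w|u-\eta|$ on $[0,1]$. The set $\{|A|\le\|\xi\|\}$ therefore has length at most $2(\|\xi\|+d)/w\le(\|\xi\|+d)/\rho$. By (8) and $\mathbb E\xi=0$,

$$\mathbb E\int\hat\ell\ \ge\ \int\ell-\frac{(\theta^2+2\theta)s'}\rho\ \ge\ \int\ell-\frac{\rho s'}2 . \tag{9}$$

For the comparator, (7) holds for $\hat\ell$ with $F-\rho e+\xi$ in place of $F-\rho e$. Averaging also over $x_t$ gives

$$\mathbb E\,\mathbb E_{y\sim\pi^*}\hat\ell(U_\mu(y))\le b\eta. \tag{10}$$

*Regret.* Write $\hat H_t=\hat H_{\mu_t}$. The logarithm of the normaliser in Step 1 is $-\alpha\langle\mu_t,\hat H_t\rangle-\mathrm{KL}(\mu_t\|\nu_t)$. Hence

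$$\ln\frac{\mu_t(\pi^*)}{\nu_t(\pi^*)}\ge\alpha\big(\langle\mu_t,\hat H_t\rangle-\hat H_t(\pi^*)\big).$$

We have $|D_t|\le\|\zeta_t\|\le2$, and $\exp(-v)\le1-v+v^2$ for $|v|\le1$. Thus

$$\ln\frac{\nu_{t+1}(\pi^*)}{\mu_t(\pi^*)}\ge\alpha\big(\langle\mu_t,D_t\rangle-D_t(\pi^*)\big)-\alpha^2\|\zeta_t\|^2 .$$

With $L_t=\hat H_t+D_t$, summation yields

$$\sum_t\Big(\langle\mu_t,L_t\rangle-L_t(\pi^*)-\alpha\|\zeta_t\|^2\Big)\le\frac{\ln N}\alpha .$$

Given the past, the mean of $L_t(\pi)$ is the mean of $\hat\ell_t$ under $\pi$, up to $\sup|\hat H-H|$. By (4), (8), (9) and (10), the expectation of the $t$-th summand is at least

$$\sigma\big(\mathbb E\,\mathrm{Err}(\mu_t)-\tau\big)+\rho\,\mathbb Es-\tfrac\rho2\mathbb Es'-\tfrac\rho2\mathbb Es'-\rho\varepsilon=\sigma\big(\mathbb E\,\mathrm{Err}(\mu_t)-\tau\big)-2\rho\varepsilon .$$

Since $\sigma\ge\rho$, the output has expected error at most $\tau+3\varepsilon$. It uses $KT=O(\rho^{-6}\varepsilon^{-1}\log(1/\varepsilon)\log N)$ calls. Rescaling $\varepsilon$ finishes the proof. $\square$

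### B.4 Lower bounds in Theorem 1 and Proposition 2

**A common construction.** Student $j$ always outputs a fixed string $y_j$. There are also $M$ spare strings, and all strings are distinct and have the same length. The index $i$ of the good student is uniform on $\{1,\dots,N\}$. We call the other students *ordinary*.

A *card* consists of independent uniform variables $u_1,\dots,u_N$, labels $r_1,\dots,r_N$, and an independent, uniformly chosen spare string. Its law $P_i$ is specified below. The chosen spare is correct, and all other non-student strings are incorrect. The teacher gives $y_j$ probability $\delta(1+u_j)/(2N)$ and gives the remaining mass to the chosen spare. Its accuracy is at least $1-\delta$, and its score for $y_j$ is a fixed increasing function of $u_j$.

Prompts are uniform on $\{1,\dots,M'\}\times[0,1)$. Choose a measurable map $\phi_i$ that sends the uniform law on $[0,1)$ to $P_i$, and independent uniform shifts $\omega_1,\dots,\omega_{M'}$. Give prompt $(a,v)$ the card $\phi_i((v+\omega_a)\bmod1)$. For every choice of shifts, a random prompt has card law exactly $P_i$. Reliability can therefore be checked under $P_i$.

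Except with probability $(n+1)^2/M'$, the training prompts and one test prompt have distinct first coordinates. Given such prompts, their cards are independent with law $P_i$. In particular, $k$ test outputs are independent of the test card given $i$, and contain its correct spare with probability at most $k/M$. We let $M'\to\infty$ for each learner and $M\to\infty$ in the supremum over classes, and omit these two terms.

**Part (a).** If $u_i<\eta$, all students are incorrect. Otherwise student $i$ is correct, and we toss a coin with heads probability

$$\beta=\frac{\rho(1+\eta)}{(1-\rho)(1-\eta)}<1 .$$

On heads, all ordinary students are incorrect. On tails, ordinary student $j$ is incorrect exactly when $u_j<u_i$.

An inverted pair must have student $i$ as its correct member. For the pair $(i,j)$, the correctly ordered mass is $(1-\eta^2)/2$ and the inverted mass is $\beta(1-\eta)^2/2$. The inverted fraction is thus $\rho$, and each ordinary student has error $\tau_0$.

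The teacher's data are independent of $i$. Fix these data, the prompts, and all randomness of the learner and its output policy. The test output is then a function of $Q$ bits, so it equals $y_i$ for at most $2^Q$ values of $i$. The expected error is at least $\tau_0-2^Q/N$.

**Proposition 2.** Use the same cards. Students whose strings have not been verified all give probability zero to every verified string, so $B_t$ is constant on them. Whenever one of them is selected, it is the first of them in the order given by $A$. Every selected student is therefore among the first $Q+1$ in that order. The order is independent of $i$, so the output is ordinary with probability at least $1-(Q+1)/N$. $\square$

**Part (b).** More generally, let $(e,h)$ be feasible in (6) and independent of the $u_j$. Set $r_i=\mathbf 1\{u_i\ge h\}$, and set $r_j=\mathbf 1\{u_j\ge e\}$ for $j\ne i$. Again, only pairs whose correct member is student $i$ can be inverted. They have total mass $\mathbb E[e(1-h)]$ and inverted mass $\mathbb E(e-h)^2/2$. The instance is therefore reliable.

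Let $P_0$ label every student by the ordinary rule. Let $E_i$ be the event that $y_i$ is verified or occurs among the $k$ test outputs. Runs under $P_i$ and $P_0$ can be coupled to agree until $y_i$ is verified, so

$$\frac1N\sum_iP_i(E_i)=\frac1N\sum_iP_0(E_i)\le\frac{Q+k}N .$$

Any $k$ ordinary outputs all fail with probability at least $\mathbb Ee^k$. Hence

$$R_k(N,Q)\ge\mathbb Ee^k-(Q+k)/N. \tag{11}$$

Taking $k=1$ and $(e,h)=(\tau,\eta)$ proves the claim.

**Part (c).** Put $l=\min\{w,1-\tau\}/2$ and $\kappa=\sqrt{6\varepsilon}/l$. Take $\varepsilon$ small enough that $\kappa\le1/2$ and $2\varepsilon\le l/2$. Let $\chi$ equal $-1$ on $[\eta,\eta+l]$, $+1$ on $[1-l,1]$, and $0$ elsewhere.

Given the $u_j$, draw a sign $Y$ with mean $\kappa\chi(u_i)$. Student $i$ is correct when $u_i\ge\eta$. An ordinary student is correct when

$$u_j\ge t_Y:=\tau+2\varepsilon+\kappa lY .$$

Both thresholds lie in $[\eta+l,1-l]$. The sign is marginally fair, so ordinary students have error $\tau+2\varepsilon$. Given $Y$, the variable $u_i$ has density $1+\kappa Y\chi$. For the pair $(i,j)$, the left side of (1) is

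$$\mathbb E_Y\int_\eta^1(1+\kappa Y\chi(u))\big((t_Y-u)_+-\rho t_Y\big)\,du=\Big(2\sigma\varepsilon+2\varepsilon^2+\frac{\kappa^2l^2}2\Big)-\kappa^2l^2\le0 .$$

The bracket comes from expanding $(t-\eta)^2/2-\rho t(1-\eta)$ about $t=\tau$, and the last term comes from $\chi$. No other pair can be inverted, so the instance is reliable.

Let $P_i'$ be $P_i$ with student $i$ labelled by the ordinary rule. As before, $P_i(E_i)=P_i'(E_i)$. Let $P_0$ use ordinary labels and an independent fair sign. Reveal $Y$ whenever a prompt is first queried. Under both $P_i'$ and $P_0$, this determines all labels on that prompt.

The likelihood ratio of the transcript under $P_i'$ against $P_0$ is a product of at most $Q$ factors $1+\kappa Y\chi(u_i)$. Under $P_0$, each has conditional second moment at most $1+\kappa^2$. Cauchy–Schwarz and Jensen's inequality give

$$\frac1N\sum_iP_i(E_i)\le\sqrt{(1+\kappa^2)^Q(Q+1)/N}.$$

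If $Q\le l^2\ln N/(12\varepsilon)$, then $(1+\kappa^2)^Q\le\sqrt N$. For $N\ge\varepsilon^{-8}$ and small $\varepsilon$, the right side is then at most $\varepsilon$. The expected error is at least $\tau+2\varepsilon-\varepsilon$. $\square$

### B.5 Proof of Theorem 2 and the Pass@$k$ formula

**The learner.** Run two copies of exponential weights. One maintains $\mu_t\in\Delta(\Pi)$, and the other maintains a distribution $\lambda_t$ on $\{0,\dots,J\}$. In round $t$, take a fresh prompt $x_t$ and verify $K$ independent rollouts $(z_i,r_i)$ of $\mu_t$. For a signal $z$ and a hypothetical label $a\in\{0,1\}$, define

$$\hat g_0(z,a)=1-a-\eta,\qquad \hat g_j(z,a)=\frac aK\sum_i(1-r_i)\psi_j(z,z_i).$$

Let $a_t(z)$ minimise $\langle\lambda_t,\hat g(z,a)\rangle$ over $a$. With all rollouts drawn on $x_t$, give student $\pi$ the loss $L_t(\pi)$ and constraint $j$ the gain $\Gamma_t(j)$, where

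$$L_t(\pi)=\mathbb E_{z\sim\pi}\langle\lambda_t,\hat g(z,a_t(z))\rangle,\qquad \Gamma_t(j)=\mathbb E_{z\sim\mu_t}\,\hat g_j(z,a_t(z)).$$

Output $\mu_t$ for a uniformly random $t\le T$.

**The run is nearly a decoy.** Losses and gains lie in $[-1,1]$, and $\langle\mu_t,L_t\rangle=\langle\lambda_t,\Gamma_t\rangle$. The two regret bounds give, for every $j$,

$$\sum_t\Gamma_t(j)\le\sum_tL_t(\pi^*)+\sqrt{2T\ln N}+\sqrt{2T\ln(J+1)} .$$

Replacing $a_t(z)$ by the true label of the rollout can only increase $L_t(\pi^*)$. By (5), averaged over $\pi'\sim\mu_t$, this shows that $\mathbb EL_t(\pi^*)\le0$.

For the random round $t$, let $m$ be the law of $(z,r)$ under $\mu_t$ on $x_t$. Let $m^*$ be the law of $(z,a_t(z))$ under the same mixture. Their signal marginals agree. Given $\mu_t$ and $x_t$, each $\hat g_j(z,1)$ differs from its mean by at most $K^{-1/2}$ in expected absolute value, and $\hat g_j(z,0)$ is exact. This bounds the estimation error however $a_t$ depends on the sample. The random pair $(m^*,m)$ therefore violates each constraint in (5) by at most

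$$\delta=\sqrt{2\ln N/T}+\sqrt{2\ln(J+1)/T}+K^{-1/2}.$$

Since $x_t$ is independent of $\mu_t$, we also have $\mathbb E[m(r'=0)^k]=\mathbb E\,\mathrm{Err}_k(\mu_t)$ for all $k$.

**Removing the violations.** Relabel at most $\delta$ expected mass of $m^*$ from incorrect to correct, so that its expected error is at most $\eta$. The other constraints are now violated by at most $2\delta$.

Consider a second pair, with signal $z_-$ with probability $p=\gamma/4$ and $z_+$ otherwise. Its $m$ is incorrect exactly in the first case, and its $m^*$ is always correct. Each of its $\psi_j$-constraints has value at most $p(p-(1-p)\gamma)\le-\gamma^2/8$.

Use the second pair with probability $16\delta/(16\delta+\gamma^2)$ and the first otherwise. The result is a decoy. Hence, for every $k$,

$$\mathbb E\,\mathrm{Err}_k(\mu_t)\le c_k+16\delta/\gamma^2 .$$

Choosing $K$ and $T$ so that $\delta\le\gamma^2\varepsilon/16$ proves (a).

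**Part (b).** Given a decoy, use the construction of Appendix B.4 without spare strings and with the following cards. Draw $(m^*,m)$. Then independently draw $(z_i,r_i)\sim m^*$ and $(z_j,r_j)\sim m$ for $j\ne i$. The promise holds against ordinary students by the definition of a decoy. It holds against student $i$ because a deterministic student forms no correct–incorrect pair with itself.

Let $P_0$ draw all $N$ entries from $m$. The signal marginals agree, so $P_i$ and $P_0$ can be coupled to differ only in $r_i$. The argument for (11) now applies with $e=m(r'=0)$. Take the supremum over decoys. $\square$

**Proof of Corollary 1.** In a decoy for the inversion rate, let $e$ and $h$ be the failure probabilities of $m$ and $m^*$. The measures $m^*(\cdot,1)$ and $m(\cdot,0)$ have masses $1-h$ and $e$, and both lie below the common marginal. Their minimum therefore has mass at least $(e-h)_+$. By symmetry, pairs drawn from this minimum contribute inverted mass at least $(e-h)_+^2/2$. Thus

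$$\mathbb E(e-h)_+^2\le2\rho\,\mathbb E[e(1-h)].$$

Replacing $h$ by $\min\{h,e\}$ gives a feasible pair in (6). Conversely, thresholding a uniform score at $h$ and $e$ turns a feasible pair into a decoy. This proves (6). Theorem 2(a) and (11) then give $R_k\to c_k$.

For $\eta=0$, the constraint is $\mathbb Ee^2\le2\rho\,\mathbb Ee$. It forces $\mathbb Ee\le2\rho$ and $\mathbb Ee^2\le4\rho^2$, with equality at $e\equiv2\rho$. The constraint can also be written as $\mathbb E(e-\rho)^2\le\rho^2$. For $\rho<a<1$, Markov's inequality gives

$$\mathbb Ee^k\le a^k+\rho^2/(a-\rho)^2 .$$

Let $k\to\infty$ and then $a\to1$. The limit is attained by taking $e=1$ with probability $\rho^2/(1-\rho)^2$ and $e=\rho$ otherwise. $\square$

### B.6 Proof of Proposition 1

Let $\delta=\rho\varepsilon$. Draw $n=O(\delta^{-2}\log(N/\delta))$ prompts, and $K=\lceil1/\delta\rceil$ seeds for each. Consider the empirical instance in which prompts and seeds are uniform on these samples. Two rollouts share a seed with probability $1/K$, so the empirical left side of (1) has mean at most $\delta$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ it is at most $2\delta$ for all pairs, and all empirical errors are within $\delta$ of their true values. On this event, the proof of Lemma 1 gives, in the empirical instance,

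$$\sigma(\mathrm{Err}(\mu)-\tau)\le\mathcal L_\mu(\mu)-\mathcal L_\mu(\pi^*)+3\delta. \tag{12}$$

Identify the ordered scores with $\{0,\dots,2^B-1\}$. Represent a score by the indicator vector of the $B+1$ dyadic intervals that contain it. Let $\Phi(\pi)$ concatenate the mean vectors of $\pi$ on the $n$ prompts, scaled by $n^{-1/2}$. Then $\|\Phi(\pi)\|_2\le\sqrt{B+1}$. Linear minimisation over the convex hull of $\Phi(\Pi)$ is one oracle call.

On each prompt, $\ell+\rho e$ averaged over tie-breaking is a nonincreasing function from scores to $[0,1]$. It is therefore a convex combination of indicators of initial segments, including the empty one. Each segment is a disjoint union of at most $B+1$ dyadic intervals. Up to a term independent of $\pi$, the loss $\mathcal L_\mu(\pi)$ is thus a linear function of $\Phi(\pi)$ with norm at most $\sqrt{B+1}$.

Run online conditional gradient from any student, giving it the loss $\mathcal L_{\mu_t}$ at its current mixture $\mu_t$. This loss is known exactly once the $nK$ rollouts of each student in the mixture have been verified. After $T=O((B/\delta)^4)$ rounds, the average regret is at most $\delta$. By (12), the average empirical error of the mixtures is at most $\tau+4\varepsilon$.

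Output the student with the smallest empirical error among the at most $T+1$ encountered. Its expected true error is at most $\tau+4\varepsilon+2\delta$, and at most $nK(T+1)$ verifier calls were made. Rescaling $\varepsilon$ completes the proof. $\square$
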